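# The price of a unified approach to dynamic consensus: a square-root barrier for tracking the maximum and the median by proximal splitting

Claude

*Autonomous unpublished manuscript*

***Abstract*— Splitting methods such as ADMM track the average, maximum, or median of $n$ signals with one scheme in which only the local costs change. This paper bounds the accuracy of such schemes on every connected graph. We consider all time-invariant protocols that combine linear local updates with one proximal step per round, output the result of that step, and stay bounded on quadratic costs. If the signals vary by at most $\sigma$ per round, each such protocol has worst-case asymptotic error $\Omega(\sigma\Phi)$ for the maximum and, with $n$ odd, for the median. Here $\Phi\ge\sqrt n$ is a packing parameter of the graph. The bound holds for any memory, message size, and tuning, even if one agent always holds the target value by a wide margin. For signals with such a margin, a new protocol in the class attains $O(\sigma\Phi\log 2D)$, where $D$ is the diameter. The optimal order for these signals is $\sigma\sqrt n$ on complete graphs, expanders, and grids of dimension at least three, whereas the same class tracks the average with error $O(\sigma D)$.**

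## I. Introduction

In dynamic consensus, agents use local communication to follow a function of their time-varying signals. Deplano, Bastianello, Franceschelli, and Johansson [1] treat the average, maximum, and median together, by applying a distributed ADMM, called DOT-ADMM, to three choices of convex costs. They state an error bound proportional to the variation $\sigma$ of the signals. Its constant depends on a convergence rate whose characterization and optimization they leave open.

We ask how small this constant can be made by any redesign that keeps the structure of the method. Communication delay alone forces an error of order $\sigma D$, which agents attain by forwarding all raw signals. We show that the unified approach has a further limit, present even on the complete graph.

**Main contribution.** The class of *stable splitting protocols* (Definition 1) contains DOT-ADMM and allows arbitrary weights, memory, and momentum. We obtain the following results.

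- For the maximum and the median, every protocol in the class has worst-case asymptotic error $\Omega(\sigma\Phi)$, where $\Phi\ge\max\{\sqrt n,D\}$. One sinusoid and $n-1$ distant constants suffice as signals (Theorem 1).
- Time-varying coefficients, repeated proximal steps, and output filters do not remove the barrier. If such a protocol preserves primal-dual solutions and ties are allowed, its error reaches $\sigma\Phi/8$ at some time, for small $\sigma$ (Theorem 2).
- For well-separated signals, a protocol designed for the given graph and $\sigma$ matches the lower bound within a factor $O(\log 2D)$, and within a constant on many graph families (Theorem 3).
- The same class tracks the average with error $3\sigma D$. For the median, DOT-ADMM with fixed parameters and small $\sigma$ has worst-case error $\Omega(\sigma n)$ on every graph and $\Omega(\sigma n^3)$ on some (Section VI).

**Related literature.** We know of no earlier lower bound beyond the delay for tracking the maximum or the median by splitting methods.

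(Tracking) - The analyses [2], [3] extend [1] to unreliable and open networks, with upper bounds expressed through a subregularity or contraction constant. The dedicated protocols in [4] take maxima of received values and lie outside our class. The rate of ADMM for averaging is related to random-walk spectra in [5].

(Lower bounds) - The oracle bounds in [6], [7] rely on specially constructed high-dimensional costs. Here the costs are scalar and prescribed. The bound in [8] concerns averaging with a single scalar state per agent. Closest in spirit are [9], [10], which derive limits for centralized methods from gain margins. We also use the fact that stability over a range of gains makes a transfer function omit a ray.

(Search) - We use the polynomial method of Nisan and Szegedy [11], applied to quantum queries in [12]. Our orders resemble those for quantum search on graphs, where Aaronson and Ambainis [13] proved $O(\sqrt{nD})$ in general, tight on stars with long legs, and $O(\sqrt n)$ on grids of dimension at least three. Quantum lower bounds rely on unitarity, whereas our protocols may have arbitrarily large transients. The main new step is to apply the polynomial method to the *phase* of a ratio of characteristic polynomials, which stability alone keeps bounded.

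**Structure of the paper.** Sections II and III give preliminaries and the model. Section IV proves the lower bounds, Section V constructs the protocol, and Section VI compares it with existing ones.

## II. Notation and Preliminaries

We write $\mathbf 1$ for a vector of ones, $\mathrm i$ for the imaginary unit, and $\mathrm{prox}^\lambda_f(y)$ for the minimizer of $f(x)+(x-y)^2/(2\lambda)$. Thus $x=\mathrm{prox}^\lambda_f(y)$ if and only if $(y-x)/\lambda\in\partial f(x)$.

### A. Networks and graphs

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $n\ge3$ nodes, degrees $\eta_i$, and diameter $D$. A set of nodes is *$r$-separated* if its pairwise distances are at least $r$. Let $N(r)$ be the largest size of such a set, and define

$$\Phi=\max_{r=1,\dots,D} r\sqrt{N(r)},\qquad \Psi=\sum_{l=0}^{\lfloor\log_2D\rfloor}2^l\sqrt{N(2^l)}.$$

Then $\Phi\ge\max\{\sqrt n,D\}$ and $\Psi\le\Phi\log_2 2D$.

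### B. Set functions of low degree

A real function $b(S)$ of the subsets of a finite set $Y$ has *degree at most $d$* if it is a sum of functions, each depending only on the intersection of $S$ with a fixed set of at most $d$ elements. The following is the standard argument of [11].

**Lemma 1:** *If $b$ has degree at most $d$ and takes values in an interval of length $\ell$, then, with $M=|Y|\ge1$,*

$$\Big|\frac1M\sum_{i\in Y}b(\{i\})-b(\emptyset)\Big|\le\frac{2\ell d^2}{M}.$$

*Proof:* The function $b$ is a linear combination of indicators of events $Y'\subseteq S$ with $|Y'|\le d$. Its mean over the sets of size $s$ is therefore a polynomial $q(s)$ of degree at most $d$. Let $\gamma=\max_{[0,M]}|q'|$. The range of $q$ on $[0,M]$ has length at most $\ell+\gamma$, so Markov's polynomial inequality gives $\gamma\le d^2(\ell+\gamma)/M$. If $d^2\le M/2$, then $|q(1)-q(0)|\le\gamma\le2\ell d^2/M$. Otherwise use $|q(1)-q(0)|\le\ell$. ■

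## III. Problem statement

Agent $i$ observes $u_i(k)$ and maintains an estimate $x_i(k)$ of $m(k)=\mathrm{obj}(u(k))$, where $\mathrm{obj}\in\{\mathrm{avg},\max,\mathrm{med}\}$. For the median, $n$ is always odd. We measure the error of the worst agent,

$$e(k)=\max_i|x_i(k)-m(k)|.$$

Lower bounds on $e(k)$ also apply to the Euclidean error.

**Assumption 1:** *For all $i$ and $k$, $|u_i(k+1)-u_i(k)|\le\sigma$.*

**Assumption 2:** *Some agent $v$, the holder, has $u_v(k)=m(k)$ for all $k$. For $i\ne v$, the difference $u_i(k)-m(k)$ has constant sign and modulus at least $\Delta>0$.*

Assumption 2 concerns only the maximum and the median. The designer does not know $v$.

### A. Splitting protocols

The local costs are those of [1]:

$$f_{i,k}(x)=\begin{cases}\frac12(x-u_i(k))^2&\text{(average)},\\ \frac12(x-u_i(k))^2\ \text{ if }x\ge u_i(k),\ \ +\infty\text{ otherwise}&\text{(maximum)},\\ |x-u_i(k)|&\text{(median)}.\end{cases}$$

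In each case $m(k)$ is the unique minimizer of $\sum_if_{i,k}$.

**Definition 1:** *A splitting protocol has local states $\xi_i$ of any finite dimensions, steps $\lambda_i>0$, and updates*

$$y_i(k)=C_i\xi_i(k-1),\quad x_i(k)=\mathrm{prox}^{\lambda_i}_{f_{i,k}}(y_i(k)),\quad \xi(k)=A\xi(k-1)+Bx(k),\tag{1}$$

*where the real blocks $A_{ij},B_{ij}$ vanish unless $i,j$ are equal or adjacent. It is stable if all its trajectories are bounded whenever the costs are replaced by $c_ix^2/2$, with any constants $c_i>0$.*

The coefficients may depend on $\mathcal G$, obj, $\sigma$, and $\Delta$. Every method of the form (1) whose state converges on all solvable convex problems is stable. We write $C$ for the block diagonal matrix of the $C_i$.

For the maximum and the median, the proximal map is affine on each side of the kink. As long as $x_i-u_i$ keeps a strict sign and $u_i$ is constant,

$$x_i=\theta_iy_i+\text{const},\qquad \theta_i=\begin{cases}1/(1+\lambda_i)&\text{(maximum)},\\1&\text{(median)}.\end{cases}\tag{2}$$

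### B. The weighted ADMM operator

Take any graph with symmetric weights $w_{ab}>0$, weighted degrees $d_a$, and closed proper convex node costs $f_a$. For $z$ indexed by ordered pairs of adjacent nodes, let $\|z\|^2=\sum w_{ab}z_{ab}^2$ and

$$x_a=\mathrm{prox}^{1/d_a}_{f_a}\Big(\frac1{d_a}\sum_bw_{ab}z_{ab}\Big),\qquad(\mathsf Tz)_{ab}=2x_b-z_{ba}.\tag{3}$$

Put $\varphi_{ab}=z_{ab}-x_a$ and $(\mathrm{div}\,\varphi)_a=\sum_bw_{ab}\varphi_{ab}$, so that $(\mathrm{div}\,\varphi)_a\in\partial f_a(x_a)$.

**Proposition 1:** *With $t=\mathsf Tz$,*

$$\|z\|^2-\|t\|^2=4\sum_ax_a(\mathrm{div}\,\varphi)_a,\tag{4}$$

$$\|z-t\|^2=\sum w_{ab}(x_a-x_b)^2+\sum w_{ab}(\varphi_{ab}+\varphi_{ba})^2.\tag{5}$$

*Both identities also hold for the difference of two tuples $(z,t,x,\varphi)$. In particular, $\mathsf T$ is nonexpansive.*

*Proof:* Expand $z_{ab}=x_a+\varphi_{ab}$ and $t_{ab}=x_b-\varphi_{ba}$, using that symmetric and antisymmetric arrays are orthogonal. For differences, each term on the right of (4) is nonnegative by monotonicity of $\partial f_a$. ■

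Up to a rescaling of $z$, DOT-ADMM iterates $(1-\alpha)\mathsf{Id}+\alpha\mathsf T$ with all weights equal to the penalty $\rho$. It is therefore a stable splitting protocol.

## IV. Lower bounds for dynamic consensus

### A. Time-invariant protocols

Fix a stable splitting protocol and $\mathrm{obj}\in\{\max,\mathrm{med}\}$. For $S\subseteq\mathcal V$, let $\Theta_S$ be diagonal, with entries $0$ on $S$ and the slopes $\theta_i$ of (2) elsewhere. Define

$$A_S=A+B\Theta_SC,\qquad p_S(\zeta)=\det(I-\zeta A_S).$$

**Lemma 2 (Phase):** *For $j\notin S$, the principal logarithm*

$$L_{j,S}(\zeta)=\mathrm{Log}\frac{p_{S\cup\{j\}}(\zeta)}{p_S(\zeta)}=\sum_{k\ge1}a_k(S)\zeta^k$$

*is analytic on $|\zeta|<1$, has real coefficients, and satisfies $|\mathrm{Im}\,L_{j,S}|<\pi$.*

*Proof:* The cost $c_ix^2/2$ has proximal slope $1/(1+\lambda_ic_i)$, which ranges over $(0,1)$. By stability and continuity, $A+B\Theta C$ has spectral radius at most one for every diagonal $\Theta$ with entries in $[0,1]$. Thus $\det(I-\zeta(A+B\Theta C))\ne0$ in the open disc.

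This determinant is affine in $\Theta_{jj}$, which multiplies a matrix of rank at most one. Hence no convex combination of $p_S(\zeta)$ and $p_{S\cup\{j\}}(\zeta)$ vanishes, and their ratio omits $(-\infty,0]$. The ratio is a real rational function equal to one at $\zeta=0$. ■

**Lemma 3 (Degree):** *If $X$ is $r$-separated and $j\in X$, then $a_k(S)$ has degree at most $k/r$ as a function of $S\subseteq X\setminus\{j\}$.*

*Proof:* Expanding the logarithms of the determinants gives

$$a_k(S)=\frac1k\big(\mathrm{tr}\,A_S^k-\mathrm{tr}\,A_{S\cup\{j\}}^k\big).$$

Write each trace as a sum over closed walks of length $k$ in $\mathcal G$, with pauses allowed. Each term depends only on which visited nodes belong to $S$. Walks that miss $j$ cancel. Every other walk visits at most $k/r$ nodes of $X\setminus\{j\}$. ■

**Theorem 1:** *There is an absolute constant $c_0>0$ with the following property. Let $\mathrm{obj}\in\{\max,\mathrm{med}\}$, $\sigma>0$, and $\Delta\ge\sigma\Phi$. For every stable splitting protocol there are signals satisfying Assumptions 1 and 2, all but one constant, such that from every initial state*

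$$\limsup_{k\to\infty}e(k)\ge c_0\,\sigma\Phi.$$

*Proof of Theorem 1:* We take $c_0=10^{-11}$, without trying to optimize it. Let $\delta=\min\{1,25/\Phi\}$ and, for $i\ne j$,

$$H_{ij}=\frac{p_{\{i,j\}}\,p_\emptyset}{p_{\{i\}}\,p_{\{j\}}}=\exp(L_{j,\{i\}}-L_{j,\emptyset}).$$

We prove two claims:

a) There are $i\ne j$ with $H_{ij}(1-\delta)\ge1/\mathrm e$.

b) If the theorem fails, then $|H_{ij}(\mathrm e^{\mathrm i\omega})|\le800c_0$ for all $i\ne j$ and almost all $|\omega|\le\delta$.

These conclusions are incompatible. Indeed, by Lemma 2 the function

$$F=\exp\big(-(L_{j,\{i\}}-L_{j,\emptyset})/8\big)$$

has argument in $(-\pi/4,\pi/4)$. Thus $\mathrm{Re}\,F$ is positive and harmonic, and is at least $|H_{ij}|^{-1/8}/\sqrt2$. The Poisson kernel at $1-\delta$ is at least $1/(4\pi\delta)$ on the arc $|\omega|\le\delta$. The Poisson formula, Fatou's lemma, and b) give

$$H_{ij}(1-\delta)^{-1/8}\ge\frac{(800c_0)^{-1/8}}{2\sqrt2\,\pi}.$$

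Hence $H_{ij}(1-\delta)\le800c_0(8\pi^2)^4<0.32$, contradicting a).

*Proof of claim a):* Since $H_{ij}(0)=1$, we may assume $\delta=25/\Phi<1$. Choose $r$ attaining $\Phi$, an $r$-separated set $X$ of size $N(r)\ge2$, and $j\in X$. Put $Y=X\setminus\{j\}$ and $M=|Y|$, so that $r^2M\ge\Phi^2/2$. For $l\ge1$ and $S\subseteq Y$, let

$$b_l(S)=\sum_{k=1}^lk(l+1-k)\,a_k(S).$$

By Lemma 2 and positivity of the Fejér kernel, the Fejér mean

$$\tau(t)=\sum_{k=1}^l\Big(1-\frac k{l+1}\Big)a_k(S)\sin kt$$

satisfies $|\tau|\le\pi$. The kernel $K_l(t)=\sum_{|q|<l}(1-|q|/l)\mathrm e^{\mathrm iqt}$ is nonnegative with integral $2\pi$. For $k\le l$, the coefficient of $\sin kt$ in $K_l(t)\sin lt$ is $k/l$. Therefore

$$|b_l(S)|=\frac{l(l+1)}\pi\Big|\int_{-\pi}^{\pi}\tau(t)K_l(t)\sin lt\,dt\Big|\le2\pi l(l+1).$$

By Lemma 3, $b_l$ has degree at most $l/r$. Lemma 1 shows that $\bar b_l=\frac1M\sum_{i\in Y}b_l(\{i\})-b_l(\emptyset)$ satisfies

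$$|\bar b_l|\le\frac{16\pi\,l^3(l+1)}{\Phi^2}\le\frac{16\pi}{\Phi^2}\,l(l+1)(l+2)(l+3).\tag{6}$$

Let $G=\frac1M\sum_{i\in Y}(L_{j,\{i\}}-L_{j,\emptyset})$. Multiplying power series gives

$$\frac{\zeta G'(\zeta)}{(1-\zeta)^2}=\sum_{l\ge1}\bar b_l\zeta^l.$$

Since $\sum_ll(l+1)(l+2)(l+3)\zeta^l=24\zeta/(1-\zeta)^5$, eq. (6) implies $|G'(\zeta)|\le384\pi\Phi^{-2}(1-\zeta)^{-3}$ for $0<\zeta<1$. Integrating from $G(0)=0$,

$$|G(1-\delta)|\le\frac{192\pi}{\Phi^2\delta^2}=\frac{192\pi}{625}<1.$$

As $G(1-\delta)$ is the mean of the real numbers $\log H_{ij}(1-\delta)$, the claim follows.

*Proof of claim b):* Define

$$Z(\zeta)=I+\zeta\Theta_\emptyset C(I-\zeta A_\emptyset)^{-1}B.$$

The matrix determinant lemma gives $p_S=p_\emptyset\det Z_{SS}$, and so

$$H_{ij}=1-\frac{Z_{ji}}{Z_{ii}}\,\frac{Z_{ij}}{Z_{jj}}.\tag{7}$$

Fix $i$ and $0<\omega\le\delta$, and let $u_i(k)=(\sigma/\omega)\cos\omega k$. Let the other signals be constants of modulus at least $\Delta+\sigma/\omega$. Take them all negative for the maximum, and half of each sign for the median. Assumptions 1 and 2 hold with holder $i$.

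If the theorem fails, some trajectory eventually has $e(k)<E:=c_0\sigma\Phi\le\Delta$. From then on, every agent other than $i$ obeys (2). Hence

$$x(k)=\Theta_\emptyset y(k)+\mathbf e_i\,d(k)+\text{const}$$

for a scalar sequence $d$, where $\mathbf e_i$ is a coordinate vector.

Read $\zeta$ as the backward shift and let $Q=p_\emptyset Z$, a polynomial matrix. Applying the adjugate of $I-\zeta A_\emptyset$ to the state equation gives $p_\emptyset x_j=Q_{ji}d+\text{const}$ for every $j$ and all large $k$. Eliminating $d$,

$$p_\emptyset Q_{ii}\,x_j=p_\emptyset Q_{ji}\,x_i+\text{const}.\tag{8}$$

The estimates are bounded. Along a subsequence of $K$, the averages $\frac2K\sum_{k\le K}x_j(k)\mathrm e^{\mathrm i\omega k}$ therefore converge to numbers $X_j$, and $|X_j-\sigma/\omega|\le2E$ for every $j$. Averaging (8) in the same way removes the constant and replaces $\zeta$ by $\mathrm e^{\mathrm i\omega}$. The polynomial $p_\emptyset Q_{ii}$ equals one at zero. Thus, for all but finitely many $\omega$,

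$$\Big|\frac{Z_{ji}}{Z_{ii}}(\mathrm e^{\mathrm i\omega})-1\Big|=\Big|\frac{X_j}{X_i}-1\Big|\le\frac{2s}{1-s},\qquad s=\frac{2E\omega}\sigma\le50c_0.$$

The same holds with $i$ and $j$ exchanged. By (7), $|H_{ij}|\le4s/(1-s)^2\le16s\le800c_0$. Negative frequencies follow by conjugation. ■

### B. Time-varying protocols

A direct use of Lemma 1 covers a much wider class, provided that ties are allowed and $\sigma$ is small.

**Definition 2:** *In each round of a scheduled protocol, every agent evaluates finitely many proximal maps of its present or past costs, outputs an estimate, and then sends messages to its neighbors. Evaluation points, estimates, and messages are linear in the agent's initial state, received messages, and earlier proximal results. The schedule, steps, and coefficients may depend on $i$ and $k$, but not on the signals.*

*The protocol is exact if, for constant signals and any $g_i\in\partial f_i(m)$ with $\sum_ig_i=0$, it has a rest state. This is an initial state from which all estimates equal $m$, and every evaluation by agent $i$ with step $\lambda$ takes place at $m+\lambda g_i$.*

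**Theorem 2:** *Fix an exact scheduled protocol, $\mathrm{obj}\in\{\max,\mathrm{med}\}$, and a time $k_0$. For all sufficiently small $\sigma$, there are signals satisfying Assumption 1 and constant until $k_0$, and a rest state for these constants, such that $e(k)\ge\sigma\Phi/8$ for some $k>k_0$.*

*Proof:* For $\emptyset\ne S\ne\mathcal V$, put $u_i(k)=\sigma\max\{k-k_0,0\}$ on $S$. The other signals equal $-1$ for the maximum. For the median they equal $\pm1$, split as evenly as possible. On any fixed horizon and for small $\sigma$, the agents in $S$ hold the target value.

Choose the rest state whose $g_i$ are equal on $S$. Their common value is negative for the maximum and has modulus at most $1/2$ for the median. In both cases it is interior to the subdifferential. For small $\sigma$, every evaluation within the horizon thus stays on its affine piece.

Consider deviations from rest. An evaluation in $S$ returns the deviation of the signal. An evaluation outside $S$ multiplies the deviation of its argument by a slope independent of $S$. By induction, the estimate of a fixed agent at time $k_0+t$ is $\sigma t\,b(S)$, where $b$ is a sum of terms indexed by walks of length at most $t-1$ ending at that agent. Each term depends only on which nodes of its walk lie in $S$, and vanishes if none does. This formula extends $b$ by $b(\emptyset)=0$.

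Let $r$ attain $\Phi$. If $N(r)\le24$, take a singleton $S$ and an agent at distance $D$ from it. At $t=D$, that agent has error $\sigma D\ge\sigma\Phi/8$.

Otherwise, take an $r$-separated set $Y$ of size $M=N(r)-1\ge24$. Set $d=\lfloor\sqrt{M/6}\rfloor$ and $t=dr$. On subsets of $Y$, the function $b$ has degree at most $d$. If $|b(S)-1|<1/2$ for all nonempty $S\subseteq Y$, Lemma 1 gives $1/2<3d^2/M\le1/2$, a contradiction. Some $S$ therefore gives error at least

$$\frac{\sigma dr}{2}\ge\frac{\sigma r\sqrt M}{3\sqrt6}\ge\frac{\sigma\Phi}{8}.\qquad■$$

## V. A nearly optimal protocol

The protocol runs on a weighted spanning tree. Let $W$ be the sum of its weights over ordered pairs. Let $R$ be the largest resistance $\sum1/w_{ab}$ of a path in it.

**Lemma 4 (Weights):** *The graph $\mathcal G$ has a weighted spanning tree with $n\le WR\le16\Psi^2$.*

*Proof:* Let $L=\lfloor\log_2D\rfloor$, and choose a maximal $2^l$-separated set $X_l$ for $0\le l\le L+1$. Then $X_0=\mathcal V$ and $X_{L+1}$ is a single node $o$. For $l\le L$, join each node of $X_l$ to $X_{l+1}$ by a path of length less than $2^{l+1}$. Add $N(2^l)^{-1/2}$ to the weight of each edge of that path.

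The total weight over ordered pairs is at most $4\Psi$. Every node reaches $o$ with resistance at most $2\Psi$. A shortest-path tree from $o$ for the lengths $1/w_{ab}$ thus has $W,R\le4\Psi$. Finally, some node has weighted degree at most $W/n$, so $R\ge n/W$. ■

Rename the nodes of this tree $\hat\imath$, call them *relays*, and give them zero cost. Attach to each relay $\hat\imath$ a leaf $i$, with edge weight $1/R$ and cost $(\lambda/R)f_{i,k}$, where $\lambda>0$. Agent $i$ simulates both nodes. The enlarged tree has total weight at most $3W$ and path resistances at most $3R$.

Let $\mathsf T_k$ be the operator (3) of the enlarged tree. At the leaves,

$$x_i(k)=\mathrm{prox}^\lambda_{f_{i,k}}(z_{i\hat\imath}(k-1)),\qquad g_i(k):=\frac{z_{i\hat\imath}(k-1)-x_i(k)}\lambda\in\partial f_{i,k}(x_i(k)).$$

With $\beta=1/(100\Psi)$, the protocol is

$$\begin{aligned}z(k)&=(1-\beta)\,\mathsf T_kz(k-1)+\beta\,h(k-1),\\ h(k)&=\beta\,\mathsf T_kz(k-1)+(1-\beta)\,h(k-1).\end{aligned}\tag{9}$$

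It has the form (1) and sends one scalar per round in each direction of each tree edge. The variable $h$ is a slowly moving version of Halpern's anchor [14]. The time scale $\sqrt{WR}$ and auxiliary edges of weight $1/R$ also appear in Belovs' quantum walk [15]. Here those edges serve to bound the error of each individual agent.

**Lemma 5 (Incremental stability):** *Let tildes denote differences between two trajectories of (9) with the same costs. Then $(\tilde z,\tilde h)$ is bounded and*

$$\tilde x_i\tilde g_i\to0,\qquad\tilde x_i-\tilde x_j\to0,\qquad\textstyle\sum_i\tilde g_i\to0.$$

*In particular, the protocol is stable.*

*Proof:* Let $t(k)=\mathsf T_kz(k-1)$. By (4) and (9), round $k$ decreases $\|\tilde z\|^2+\|\tilde h\|^2$ by

$$\frac{4\lambda}R\sum_i\tilde x_i(k)\tilde g_i(k)+2\beta(1-\beta)\|\tilde t(k)-\tilde h(k-1)\|^2.$$

All these terms are nonnegative, hence summable. Since $\tilde z(k)-\tilde h(k)=(1-2\beta)(\tilde t(k)-\tilde h(k-1))$, we get $\tilde z(k)-\tilde t(k+1)\to0$. By (5), both $\tilde x_a-\tilde x_b$ and $\tilde\varphi_{ab}+\tilde\varphi_{ba}$ tend to zero. The latter gives $\sum_i\tilde g_i=(R/\lambda)\sum w_{ab}\tilde\varphi_{ab}\to0$. For stability, compare with the zero trajectory. ■

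Fix a holder $v$. Let $U$ be the linear map obtained from (3) by setting $x_v=0$ and $x_i=z_{i\hat\imath}$ at the other leaves. Define

$$J=\begin{bmatrix}(1-\beta)U&\beta I\\\beta U&(1-\beta)I\end{bmatrix}.$$

For a pair of arrays, $[\,\cdot\,]_i$ denotes the $(i,\hat\imath)$ entry of the first.

**Lemma 6 (Impulse response):** *We have $\|J^k\|\le3(1-\beta/2)^k$ and, for $i\ne v$,*

$$\sum_{k\ge0}\big|[J^k(\mathbf 1,\mathbf 1)]_i\big|\le2080\,\Psi.$$

*Proof:* Here $\mathrm{div}\,\varphi$ vanishes off $v$, and $x_v=0$. Thus $U$ is an isometry by (4). Put $\varrho=\|(I-U)z\|$. Eq. (5) and Cauchy–Schwarz along the path from $a$ to $v$ give

$$|x_a|\le\sqrt{3R/2}\;\varrho.\tag{10}$$

Split $\varphi$ into its symmetric part $\varphi^+$ and antisymmetric part $\varphi^-$. By (5), $\|\varphi^+\|\le\varrho/2$, so $\sum_a|(\mathrm{div}\,\varphi^+)_a|\le\sqrt{3W}\varrho/2$.

On a tree, $\varphi^-$ is the combination of the unit flows from the nodes $a\ne v$ to $v$, with coefficients $(\mathrm{div}\,\varphi^-)_a=-(\mathrm{div}\,\varphi^+)_a$. A unit flow has entries $\pm1/w_{ab}$ along its path, hence norm at most $\sqrt{6R}$. Adding the three parts of $z$,

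$$\|z\|\le\big(3\sqrt{2WR}+\tfrac12\big)\varrho\le24\Psi\varrho.$$

Every eigenvalue $\nu$ of $U$ therefore satisfies $|\nu|=1$ and $(1-\beta)|\nu-1|\ge4\beta$.

In an orthonormal eigenbasis of $U$, the matrix $J$ splits into $2\times2$ blocks. The block for $\nu$ has eigenvalues $(1-\beta)\nu+q$ and $1-\beta-q$, where

$$q^2+(1-\beta)(\nu-1)q=\beta^2\nu.$$

The two roots have product of modulus $\beta^2$ and sum of modulus at least $4\beta$. We may thus choose $|q|\le\beta/2$. The eigenvectors $(1,q/\beta)$ and $(-q/(\beta\nu),1)$ form a matrix within distance $1/2$ of the identity, whose condition number is at most $3$. This proves the first bound.

The vector $(I-U)\mathbf 1$ has a single nonzero entry, equal to $2$, at $(\hat v,v)$. Its norm is $2/\sqrt R$. Since $\mathrm{diag}(I-U,I-U)$ commutes with $J$, eq. (10) gives

$$|[J^k(\mathbf 1,\mathbf 1)]_i|\le\sqrt{3R/2}\;\|J^k\|\,\frac{2\sqrt2}{\sqrt R}=2\sqrt3\,\|J^k\|.$$

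The sum over $k$ is at most $12\sqrt3/\beta\le2080\Psi$. ■

**Theorem 3:** *Let $\mathrm{obj}\in\{\max,\mathrm{med}\}$ and $\sigma>0$. There are $\lambda>0$ and $\Delta_0$, with $\Delta_0/\sigma$ depending only on $\mathcal G$, such that protocol (9) has the following properties from every initial state:*

*i) for arbitrary constant signals, $e(k)\to0$;*

*ii) under Assumptions 1 and 2 with $\Delta\ge\Delta_0$, $\ \limsup_ke(k)\le2100\,\sigma\Psi$.*

**Corollary 1:** *For the maximum or the median, under Assumptions 1 and 2 with $\Delta\ge\max\{\Delta_0,\sigma\Phi\}$, the best worst-case asymptotic error $\varepsilon^*$ of stable splitting protocols satisfies*

$$c_0\,\sigma\Phi\le\varepsilon^*\le2100\,\sigma\Psi\le2100\,\sigma\Phi\log_22D.$$

*Proof of Theorem 3:* Choose $g_i^*(k)\in\partial f_{i,k}(m(k))$ with zero sum. Let $\psi(k)$ be the antisymmetric array with divergence $(\lambda/R)g_i^*(k)$ at the leaves and zero at the relays. Then $z^*(k)=m(k)\mathbf 1+\psi(k)$ is fixed by $\mathsf T_k$.

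For i), compare with the constant trajectory $(z^*,z^*)$. By Lemma 5, $(x,g)$ is bounded. At each cluster point, the estimates have a common value and the $g_i$ are subgradients at that value with zero sum. The value must therefore be $m$.

Part ii) follows from two claims:

a) Some trajectory has, at all times, $e(k)\le2100\sigma\Psi$ and $x_v=u_v$, with $|g_v|\le1/2$ for the median and $g_v\le-\Delta/2$ for the maximum.

b) The estimates of every other trajectory approach those in a).

*Proof of claim a):* For the median, $g^*$ and $\psi$ are constant and $g_v^*=0$. For the maximum, $g_i^*=m-u_i$ for $i\ne v$. In that case $g_v^*\le-\Delta$ and $\|\psi(k+1)-\psi(k)\|=O(\lambda\sigma)$, with a constant depending only on $\mathcal G$.

Let $\theta$ be the slope in (2). Replace the proximal maps by the affine pieces

$$x_v=m(k),\qquad x_i=m(k)+\theta\,(z_{i\hat\imath}-z^*_{i\hat\imath}(k))\quad(i\ne v),$$

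and start from $z(0)=h(0)=z^*(1)$. The deviation $s(k)=(z(k-1)-z^*(k),\,h(k-1)-z^*(k))$ obeys

$$s(k+1)=J_\theta s(k)-(d(k),d(k)),\qquad d(k)=z^*(k+1)-z^*(k),\qquad s(1)=0.$$

Here $J_\theta$ is continuous in $\theta$, and $J_1=J$. Moreover, $x_i-m=\theta[s]_i$ for $i\ne v$, and $g_v-g_v^*=[s]_v/\lambda$.

For the median, $\theta=1$ and $d(k)$ is a multiple of $\mathbf 1$ with coefficient at most $\sigma$ in modulus. Lemma 6 gives $e(k)\le2080\sigma\Psi$ and $|[s]_v|\le\kappa\sigma$, where $\kappa>0$ depends only on $\mathcal G$. Take $\lambda=2\kappa\sigma$.

For the maximum, $\theta\to1$ as $\lambda\to0$. Since $J$ has spectral radius below one, $\sum_k\|J_\theta^k\|$ converges uniformly near $\theta=1$. The sum in Lemma 6 is thus continuous there, and the variation of $\psi$ contributes $O(\lambda\sigma)$ to the error. Fix $\lambda$, depending only on $\mathcal G$, so that $e(k)\le2100\sigma\Psi$ for every choice of $v$. Again $|[s]_v|\le\kappa'\sigma$ with $\kappa'$ depending only on $\mathcal G$. Require $\Delta_0\ge2\kappa'\sigma/\lambda$.

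In both cases also require $\Delta_0>2100\sigma\Psi$. Then $g_v$ satisfies the stated bound, and each $x_i$ with $i\ne v$ lies strictly on the same side of $u_i$ as $m$. All proximal optimality conditions hold, so this is a trajectory of (9).

*Proof of claim b):* If another trajectory has $x_v\ne u_v$, then its $g_v$ equals $\pm1$ for the median and is positive for the maximum. Hence $\tilde x_v\ne0$ implies $|\tilde g_v|\ge\min\{1,\Delta\}/2$. Lemma 5 gives $\tilde x_v\to0$, and then $\tilde x_i\to0$ for every $i$. ■

## VI. Comparison with the state-of-the-art

**Dynamic average consensus.** The barrier does not affect the average. This follows from the subtree weights with which Zhang, Kleijn, and Heusdens [16] obtain finite-time convergence on trees.

**Proposition 2:** *Under Assumption 1, some stable splitting protocol tracks the average with $e(k)\le3\sigma D$ for all large $k$.*

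*Proof:* Take a breadth-first tree. Give the edge from $i$ to its parent $p$ the weight $n_i$, the size of the subtree of $i$. Iterate $z(k)=\mathsf T_kz(k-1)$ on this tree, which is stable by Proposition 1. Substitution in (3) gives

$$z_{pi}(k)=\frac{u_i(k)+\sum_{j\text{ child of }i}n_jz_{ij}(k-1)}{n_i},\qquad x_i(k)=x_p(k-1)+\frac{z_{pi}(k)-z_{pi}(k-2)}2.$$

Eventually $z_{pi}$ is an average of signals with fixed delays, so it varies by at most $\sigma$ per round. The root's estimate averages all signals with delays at most $D$, and has error at most $\sigma D$. Each level below the root adds at most $2\sigma$. ■

**Dynamic median consensus.** Near a solution with holder $v$, DOT-ADMM is a relaxation of a quantum search walk. The spectral relation used below is the one found by Szegedy [17].

Let $P$ be the transition matrix of the simple random walk on $\mathcal G$. Delete row and column $v$ to obtain $P_v$, and let $1-\gamma_v$ be its largest eigenvalue.

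**Proposition 3:** *Fix $\alpha\in(0,1)$, $\rho>0$, $\Delta>0$, and $v$. For DOT-ADMM applied to the median:*

*i) for constant signals satisfying Assumption 2, some trajectory has*
$$\limsup_ke(k)^{1/k}=\mu:=\sqrt{1-2\alpha(1-\alpha)\gamma_v};$$

*ii) for sufficiently small $\sigma$, some signals satisfying Assumptions 1 and 2 and some initial state give $\limsup_ke(k)\ge2\sigma/(3\gamma_v)$.*

*Proof:* The dynamics are affine near a fixed point, since $g_v^*=0$. Seek deviations of the form $X\chi^k$ for $x(k)$ and $Y\chi^k$ for $z(k-1)$, with $\chi=1-\alpha+\alpha\nu$ and $\nu\notin\{0,\pm1\}$. The update is solved by $Y_{ij}=2(\nu X_j-X_i)/(\nu^2-1)$. The proximal equations then reduce to

$$cX_i=(PX)_i\quad(i\ne v),\qquad c=(\nu+\nu^{-1})/2.\tag{11}$$

Real parts of sufficiently small solutions are actual trajectories.

For i), take $X_v=0$, a Perron vector of $P_v$, and $\nu=\mathrm e^{\mathrm i\vartheta}$, where $\cos\vartheta=1-\gamma_v$ and $0<\vartheta\le\pi/2$. Then $\chi$ equals $p:=1-\alpha+\alpha\mathrm e^{\mathrm i\vartheta}$, and $|p|=\mu$.

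For ii), take $\chi=p/\mu$ and $u_v(k)=\mathrm{Re}(X_v\chi^k)$ with $|X_v|=\sigma/|\chi-1|$. Split the other signals evenly between $\pm2\Delta$. Now $|\nu|>1$, so $c\notin[-1,1]$ and (11) is solvable. The errors $E_i=X_i-X_v$ satisfy $(cI-P_v)E=(1-c)X_v\mathbf 1$. Multiplying by a nonnegative left Perron vector gives

$$\max_i|E_i|\ge\frac{|1-c|\,|X_v|}{|c-\cos\vartheta|}=\frac{\sigma|\chi-1|}{|\chi-p|\,|\chi-\bar p|}.$$

We have $|\chi-p|=1-\mu\le\alpha(1-\cos\vartheta)\le\alpha\sin\vartheta\le|\chi-1|$, and hence $|\chi-\bar p|\le3|\chi-1|$. Also $1-\mu\le1-\mu^2\le\gamma_v/2$. Finally, choose the phase of $X_v$ so that an $E_i$ of largest modulus is real, and note that $\chi^k$ returns arbitrarily close to one. ■

The gap $\gamma_v$ is the minimum of $\sum_{\{i,j\}}(q_i-q_j)^2/\sum_i\eta_iq_i^2$ over nonzero $q$ with $q_v=0$, where the first sum runs over undirected edges. Taking $v$ of least degree and $q=1$ elsewhere gives $\gamma_v\le1/(n-1)$. On a lollipop, that is, a clique and a path with about $n/2$ nodes each, let $v$ be the free end. A function that is linear on the path and constant on the clique gives $\gamma_v=O(n^{-3})$.

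**Graph families.** Packing disjoint balls gives $N(r)\le2n/r$, so $\Psi=O(\sqrt{nD})$ on every graph. If balls of radius $s\le D$ contain $\Omega(s^d)$ nodes for a fixed $d>2$, then $N(r)=O(n/r^d)$ and $\Psi=O(\sqrt n)$. The table lists worst-case asymptotic errors divided by $\sigma$, under the hypotheses of the cited results.

| Graph | Average (Prop. 2) | Optimum for max and median (Cor. 1) | DOT-ADMM, median (Prop. 3) |
|---|---|---|---|
| Complete | $O(1)$ | $\Theta(\sqrt n)$ | $\Omega(n)$ |
| Bounded-degree expander | $O(\log n)$ | $\Theta(\sqrt n)$ | $\Omega(n)$ |
| Cubic grid, fixed dimension $d\ge3$ | $O(n^{1/d})$ | $\Theta(\sqrt n)$ | $\Omega(n)$ |
| Square grid | $O(\sqrt n)$ | $\Omega(\sqrt n)$, $O(\sqrt n\log n)$ | $\Omega(n)$ |
| Lollipop | $O(n)$ | $\Theta(n)$ | $\Omega(n^3)$ |

## VII. Conclusions

For well-separated signals, the packing parameter $\Phi$ determines the best accuracy of stable splitting protocols for the maximum and the median, up to a factor $O(\log2D)$. For the median and small $\sigma$, DOT-ADMM can be improved by a polynomial factor in $n$. No protocol of its kind can go below order $\sigma\sqrt n$.

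The constants in Theorems 1 and 3 are far apart, so these theorems describe growth with the network and do not predict performance at moderate sizes. The logarithmic gap remains on graphs such as the square grid. The upper bound also uses a centralized design of the weights and does not cover changes of the holder.

## References

[1] D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, "A unified approach to solve the dynamic consensus on the average, maximum, and median values with linear convergence," *IEEE Conference on Decision and Control*, 2023.

[2] N. Bastianello, D. Deplano, M. Franceschelli, and K. H. Johansson, "Robust online learning over networks," arXiv:2309.00520.

[3] D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, "Optimization and learning in open multi-agent systems," arXiv:2501.16847.

[4] D. Deplano, M. Franceschelli, and A. Giua, "Dynamic min and max consensus and size estimation of anonymous multiagent networks," *IEEE Transactions on Automatic Control*, vol. 68, no. 1, 2023.

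[5] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

[7] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[8] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[9] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," arXiv:2305.06593.

[10] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882.

[11] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, vol. 4, 1994.

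[12] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, "Quantum lower bounds by polynomials," *Journal of the ACM*, vol. 48, no. 4, 2001.

[13] S. Aaronson and A. Ambainis, "Quantum search of spatial regions," *Theory of Computing*, vol. 1, 2005.

[14] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, 1967.

[15] A. Belovs, "Quantum walks and electric networks," arXiv:1302.3143.

[16] G. Zhang, W. B. Kleijn, and R. Heusdens, "On relationship between primal-dual method of multipliers and Kalman filter," arXiv preprint, 2017.

[17] M. Szegedy, "Quantum speed-up of Markov chain based algorithms," *IEEE Symposium on Foundations of Computer Science*, 2004.
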